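# NEWTON'S METHOD FOR REGULARLY SMOOTH OPERATORS: BEYOND THE SCALAR MAJORANT IN DIMENSION AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve the semilocal convergence theorems of Galperin–Waksman and Argyros for Newton's method with a $w$-regularly smooth operator. In real Banach spaces of dimension at least two, such operators satisfy a rigidity estimate which has no analogue on the real line. It gives majorizing sequences that are never larger than the earlier ones. It also gives a closed-form criterion which, when the regularity parameter $h$ is zero, is optimal up to an absolute constant for every concave $w$.

For everywhere defined operators in these spaces and $h=0$, the convergence threshold that is sharp on the line is exceeded for every non-Lipschitz $w$. For $w(s)=cs^\sigma$ the gain is a factor of at least $e-o(1)$ as $\sigma\to0$. For an unbounded modulus cut off at height $1-h+\lambda$, with $h<1/2$, the true threshold is $\exp((\max\{1/3,h\}+o(1))/\lambda)$ as $\lambda\to0$.

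**MSC 2020.** 65J15, 47J25, 49M15, 46B20.

**Keywords.** Newton's method, Banach space, regularly smooth operator, majorizing sequence, semilocal convergence, rigidity.

## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, $D\subseteq X$ an open convex set, and $F:D\to Y$ a Fréchet-differentiable operator. We look for conditions which guarantee that the equation

$$F(x)=0 \tag{1}$$

has a solution $x^*$, and that Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0,\ x_0\in D) \tag{2}$$

converges to it. Such conditions serve both as existence theorems and as certificates for computed approximations.

Kantorovich's theorem [7] assumes that $F'$ is Lipschitz. Galperin and Waksman [5] introduced $w$-regular smoothness (Definition 1), under which the modulus of continuity of $F'$ improves as $\|F'\|$ moves away from a lower bound $h$. Argyros [1, Theorem 2] refined their majorizing sequence by means of a center condition. Regular smoothness is studied further in [4], [11], [14]. Refinements of Kantorovich's condition that use additional Lipschitz constants are given in [2], [3].

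Let $a$ bound the length of the first Newton step, and let $k=w^{-1}(1-h)$. For $h=0$, and without separate center information, the theory of regular smoothness leads to the condition

$$a\le a_1(w):=\int_0^k w(s)\,ds. \tag{3}$$

A scalar example shows that (3) is sharp (Remark 9). Hence no theorem that covers $X=\mathbb R$ and uses only these data can do better.

We show that this obstruction is often confined to dimension one. If $w$ grows slowly beyond $k$, then $F'(x_0)^{-1}F'(x)$ is close to a multiple of the identity. In dimension at least two, the means of that multiple can change only logarithmically from one scale to another. This leads to three results.

- Theorem 2 gives new majorizing sequences. They are never larger than those of [1, Theorem 2] and [5] (Proposition 8).
- Theorem 7 gives a closed-form criterion for $\dim X\ge2$ and $h<1$. For $h=0$ it is necessary up to an absolute constant.
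- Theorem 10 concerns everywhere defined operators with $\dim X\ge2$. It shows that (3) can be weakened for every non-Lipschitz $w$, and it finds the exact exponential rate of the threshold for truncated moduli with $h<1/2$.

Our numerical constants are crude, and we do not determine the exact threshold for a fixed nonlinear $w$.

The recurrence scheme comes from [5] and the use of a center bound from [1]. Lemma 3 is a form of the fact that the identity is a strongly extreme point; for its square-root order see [6]. Rigidity phenomena related to Lemma 5 are known for quasiconformal vector fields [9] and monotone mappings [8]. Our proof of that lemma combines quasihyperbolic length [13] with the idea of Schäffer's girth [10].

## 2. SEMILOCAL CONVERGENCE ANALYSIS OF NEWTON'S METHOD

Let $N$ be the class of continuous, non-decreasing, concave functions $w$ on $[0,\infty)$ with $w(0)=0$. Put

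$$w^{-1}(u)=\min\{s\ge0:w(s)\ge u\},\qquad W(m,s)=w(m+s)-w(m).$$

Thus $w^{-1}(u)=0$ for $u\le0$. The function $W$ is non-increasing in $m$, and non-decreasing and concave in $s$. Also $W(m,s)\le w(s)$, and $W(m,s)\le s\,w(m)/m$ for $m>0$. We write $u^+=\max\{u,0\}$, and $\overline U(x,r)$ for a closed ball.

Throughout, $F'(x_0)$ is invertible, $F_0=F'(x_0)^{-1}F$, and $a>0$ satisfies $\|F_0(x_0)\|\le a$.

**Definition 1.** [5] Let $w\in N$ and $h\ge0$. The operator $F_0$ is *$w$-regularly smooth on $D$ with parameter $h$* if $\|F_0'(x)\|-h$ belongs to the range of $w$ for all $x\in D$, and

$$\|F_0'(x)-F_0'(y)\|\le W(\min\{\alpha(x),\alpha(y)\},\|x-y\|)\qquad(x,y\in D), \tag{4}$$

where $\alpha(x)=w^{-1}(\|F_0'(x)\|-h)$.

If $\alpha(x)\le\alpha(y)$, then (4) gives $w(\alpha(y))\le w(\alpha(x)+\|x-y\|)$. So $\alpha$ is $1$-Lipschitz, as observed in [5]. Put

$$k=\alpha(x_0)=w^{-1}(1-h),\qquad \eta(s)=W(k,s).$$

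The function $w$ is strictly increasing on $[0,k]$.

Let $\psi_0$ be a non-decreasing function such that

$$\|F_0'(x)-I\|\le\psi_0(\|x-x_0\|)\quad(x\in D),\qquad \psi_0(t)\le W((k-t)^+,t). \tag{5}$$

By (4), the choice $\psi_0(t)=W((k-t)^+,t)$ is always possible. A center condition may supply a smaller function.

With $K=110$ and $\rho>0$, define

$$\varepsilon(t)=2\eta(2t),\qquad L(t,\rho)=\varepsilon(t)\ln\max\{1,t/\rho\},$$

$$T(t,\rho)=L(t,\rho)+\Big(\sqrt{\psi_0(\rho)+L(t,\rho)}+2K\sqrt{\varepsilon(t)}\Big)^2,$$

$$\beta_0(t)=w^{-1}(w(k)-\psi_0(t)),\qquad \beta_1(t)=\sup_{\rho>0}\big[w^{-1}(w(k)-T(t,\rho))-\rho\big].$$

Set $\beta(t)=\max\{\beta_0(t),\beta_1(t)\}$ if $\dim X\ge2$ and $\overline U(x_0,2t)\subseteq D$, and $\beta(t)=\beta_0(t)$ otherwise. Then $\beta$ is non-increasing and $(k-t)^+\le\beta(t)\le k$. It will replace the lower bound $(k-t)^+$ for $\alpha$ used in [1], [5]. Finally, let

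$$\psi(t)=\min\{\psi_0(t),W(\beta(t),t)\},\qquad g(t,\delta)=\int_0^\delta\min\{W(\beta(t+s),s),\ \psi(t)+\psi(t+s)\}\,ds,$$

and define

$$t_0=0,\quad\delta_0=a,\quad t_{n+1}=t_n+\delta_n,\quad \delta_{n+1}=\frac{g(t_n,\delta_n)}{1-\psi(t_{n+1})}. \tag{6}$$

**Theorem 2.** *Assume (4) and (5). Suppose that $\psi(t_n)<1$ for all $n$, that $t^*=\lim t_n$ is finite, and that $\overline U(x_0,t^*)\subseteq D$. Then the sequence (2) is well defined, stays in $\overline U(x_0,t^*)$, and converges to a solution $x^*$ of (1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le\delta_n,\qquad \|x_n-x^*\|\le t^*-t_n,$$

$$\|F_0'(x_n)^{-1}\|\le\frac1{1-\psi(t_n)},\qquad \|F_0(x_{n+1})\|\le g(t_n,\delta_n).$$

*The convergence is quadratic if $\psi(t^*)<1$ and $\beta(t^*)>0$. Equation (1) has at most one solution in $D\cap\overline U(x_0,s)$ whenever $\psi(s)<1$ or $a+\int_0^s\psi<s$.*

The proof needs three lemmas. Put

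$$p(x)=\|F_0'(x)\|,\qquad q(x)=\|I-F_0'(x)\|,\qquad \Delta=p+q-1\ge0.$$

Let $t=\|x-x_0\|$. Condition (4) with $y=x_0$, together with $p\le1+q$, gives

$$\begin{aligned}&\Delta(x)\le w(\alpha(x)+t)-w(k)\le\eta(t)&&\text{if }\alpha(x)\le k,\\ &q(x)\le\eta(t),\quad\Delta(x)\le2\eta(t)&&\text{if }\alpha(x)>k.\end{aligned} \tag{7}$$

For a real function $f$, we write $f[x,y]=\int_0^1f(x+\theta(y-x))\,d\theta$ for its mean on a segment. We also put $A_r=\{y\in X:r/8\le\|y\|\le r\}$.

**Lemma 3.** *Let $0<\varepsilon\le1/25$, and let $B\in L(X,X)$ satisfy $\|B\|+\|I-B\|\le1+\varepsilon$. Then*

$$\big\|(1+\varepsilon)B-\|B\|I\big\|\le\tfrac52\sqrt{\varepsilon\|B\|}.$$

*Proof.* Let $\mu=\|B\|/(1+\varepsilon)$, so that $\|I-B\|\le(1+\varepsilon)(1-\mu)$. For $n\ge1$,

$$B-\mu I=\sum_{j=0}^n\Big(\frac jn-\mu\Big)\binom njB^j(I-B)^{n-j}.$$

The Cauchy–Schwarz inequality and the variance of the binomial distribution give $\|B-\mu I\|\le(1+\varepsilon)^n\sqrt{\mu/n}$. For $n=\lceil1/(2\varepsilon)\rceil$ this is at most $(1+\varepsilon)\sqrt{2e\varepsilon\mu}$. Multiply by $1+\varepsilon$ and use $(1+\varepsilon)^{3/2}\sqrt{2e}<5/2$. □

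**Lemma 4.** *Let $\dim X\ge2$, and let $\Delta\le\varepsilon$ on $\overline U(z,r)\subseteq D$. Then for $y,y'\in A_r$,*

$$\Big|\sqrt{p[z,z+y]}-\sqrt{p[z,z+y']}\Big|\le K\sqrt\varepsilon.$$

*The same holds with $q$ in place of $p$.*

*Proof.* If $\varepsilon>1/25$, then $p,q\le26\varepsilon$ and the claim is trivial. So we may assume $0<\varepsilon\le1/25$.

Consider a non-degenerate triangle in the ball, with side vectors $v_1+v_2+v_3=0$ and perimeter $\Pi$. Let $b$ be the least distance from a vertex to the line through the other two. Number the sides so that the means of $p$ on them satisfy $p_1\ge p_2\ge p_3$. The increments of $F_0$ along the sides add up to zero. Integrating Lemma 3 along the sides therefore gives

$$(p_1-p_3)b\le\|(p_1-p_3)v_1+(p_2-p_3)v_2\|=\Big\|\sum p_iv_i\Big\|\le\tfrac52\sqrt{\varepsilon p_1}\,\Pi.$$

Hence $\sqrt{p_1}-\sqrt{p_3}\le\frac52\sqrt\varepsilon\,\Pi/b$.

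Take a two-dimensional subspace containing $y$ and $y'$. By John's theorem [12], it has a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt2|\cdot|$. Choose $v$ in it with $\|v\|=r/3$, making an angle of at least $\pi/4$ with both lines $\mathbb Ry$ and $\mathbb Ry'$. Then

$$\|sy+s'v\|\ge\tfrac12\max\{|s|\,\|y\|,\ |s'|\,\|v\|\}\qquad(s,s'\in\mathbb R).$$

For the triangle with vertices $z,z+y,z+v$ it follows that

$$\frac\Pi b\le\frac{4(\|y\|+\|v\|)^2}{\|y\|\,\|v\|}\le\frac{64}3.$$

The same holds for $y'$, and $2\cdot\frac52\cdot\frac{64}3<K$. For $q$, use $x-F_0(x)$ in place of $F_0(x)$. □

The next lemma is the key estimate. In it, $p,q$ denote general functions and $\operatorname{Lip}P(y)=\limsup_{y'\to y}\|P(y')-P(y)\|/\|y'-y\|$.

**Lemma 5.** *Let $\dim X\ge2$ and $0<\rho\le r$. Let $P,Q:\overline U(0,r)\to X$ satisfy $P(y)+Q(y)=y$, $\operatorname{Lip}P\le p$ and $\operatorname{Lip}Q\le q$, where $p,q$ are bounded and continuous. Let $d$ be an integrable function such that $p+q-1\le d(s)$ on $A_s$ for $\rho\le s\le r$. Then*

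$$\inf_{y\in A_r}p[0,y]\le\sup_{y\in A_\rho}p[0,y]+\int_\rho^r\frac{d(s)}s\,ds.$$

*By symmetry, the same holds for $q$.*

*Proof.* Replace $P,Q$ by their odd parts and $p,q$ by their even parts. The hypotheses are preserved, and the new conclusion implies the original one.

For a rectifiable curve $\Gamma\subset X\setminus\{0\}$, let $\ell(\Gamma)=\int_\Gamma\|dy\|/\|y\|$. This quantity is invariant under dilations. Let $\ell_0$ be its infimum over all curves that join some point to its negative. Then $\ell_0\ge\int_0^2ds/(1+s)>0$. Also $\ell_0\le4$, because the unit circle of a normed plane has length at most $8$ (Gołąb's theorem [12]).

For small $\lambda>0$, choose such a curve $\Gamma$ with $\ell(\Gamma)\le(1+\lambda^2)\ell_0<2\ln8$ and $\max_\Gamma\|y\|=1$. The function $\ln\|y\|$ takes equal values at the two ends of $\Gamma$, and its variation is at most $\ell(\Gamma)$. Hence $\Gamma\subset A_1$. Let $\mu$ be the probability measure $\|dy\|/(\|y\|\ell(\Gamma))$ on $\Gamma$.

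The map $G(y)=y-\lambda P(y)=(1-\lambda)y+\lambda Q(y)$ is odd and satisfies

$$\operatorname{Lip}G\le1-\lambda+\lambda q,\qquad \|G(y)\|\ge(1-\lambda p[0,y])\|y\|.$$

For $\rho\le s\le r$, the curve $G(s\Gamma)$ thus avoids $0$ and joins a point to its negative. So $\ell(G(s\Gamma))\ge\ell_0$, which gives

$$\frac1{1+\lambda^2}\le\int\frac{1-\lambda+\lambda q(sy)}{1-\lambda p[0,sy]}\,d\mu(y)=1+\lambda\int\big(q(sy)-1+p[0,sy]\big)\,d\mu(y)+O(\lambda^2).$$

The error term depends only on the bounds for $p$ and $q$. Consequently,

$$s\frac{d}{ds}\int p[0,sy]\,d\mu(y)=\int\big(p(sy)-p[0,sy]\big)\,d\mu(y)\le d(s)+O(\lambda).$$

Integrate with respect to $ds/s$ over $[\rho,r]$. Bound the mean at $s=r$ from below by the infimum, and the mean at $s=\rho$ from above by the supremum. Then let $\lambda\to0$. □

By "Lemma 5 at $z$" we mean its application to $P(y)=F_0(z+y)$, with the original $p$ and $q$.

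*Proof of Theorem 2.* We first show that

$$\alpha(z)\ge\beta(t)\qquad\text{for }z\in D,\ \|z-x_0\|\le t. \tag{8}$$

Since $p(z)\ge1-\psi_0(t)$, we have $\alpha(z)\ge\beta_0(t)$.

Now let $\dim X\ge2$ and $\overline U(x_0,2t)\subseteq D$. Fix $\rho>0$, and write $r=\|z-x_0\|$, $\varepsilon=\varepsilon(t)$, $L=L(t,\rho)$. It suffices to prove that

$$w(\alpha(z)+\rho)\ge w(k)-T(t,\rho). \tag{9}$$

If $r\le\rho$, then $\alpha(z)+\rho\ge k$ and (9) holds. Let $r>\rho$. By (7), $\Delta\le\varepsilon$ on $\overline U(x_0,2t)$. Lemma 5 at $x_0$ gives

$$\inf_{y\in A_r}q[x_0,x_0+y]\le\psi_0(\rho)+L.$$

Apply Lemma 4 at $x_0$ to pass to the segment $[x_0,z]$, and then apply it at $z$. We obtain

$$1-p[z,z+y]\le q[z,z+y]\le\Big(\sqrt{\psi_0(\rho)+L}+2K\sqrt\varepsilon\Big)^2\qquad(y\in A_r). \tag{10}$$

Since $\alpha$ is $1$-Lipschitz, Lemma 5 at $z$ gives

$$\inf_{y\in A_r}p[z,z+y]\le h+w(\alpha(z)+\rho)+L.$$

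Together with (10), this proves (9), and hence (8).

By (4), (5) and (8), $q(x)\le\psi(t)$ whenever $x\in D$ and $\|x-x_0\|\le t$. Suppose that $\|x_n-x_0\|\le t_n$ and $\|x_{n+1}-x_n\|\le\delta_n$, as is the case for $n=0$. Then $\|x_{n+1}-x_0\|\le t_{n+1}$, and

$$F_0(x_{n+1})=\int_0^1\big[F_0'(x_n+\theta(x_{n+1}-x_n))-F_0'(x_n)\big](x_{n+1}-x_n)\,d\theta.$$

At distance $s$ from $x_n$, the norm of the bracket is bounded both by $W(\beta(t_n+s),s)$ and by $\psi(t_n)+\psi(t_n+s)$. Hence $\|F_0(x_{n+1})\|\le g(t_n,\delta_n)$. The Banach lemma gives $\|F_0'(x_{n+1})^{-1}\|\le1/(1-\psi(t_{n+1}))$, so $\|x_{n+2}-x_{n+1}\|\le\delta_{n+1}$. This completes the induction.

Thus $\{x_n\}$ converges to some $x^*$, with $\|x_n-x^*\|\le t^*-t_n$. Since $g(t_n,\delta_n)\le w(\delta_n)\delta_n\to0$, we have $F(x^*)=0$.

If $\beta(t^*)>0$, then $F_0'$ is Lipschitz on $\overline U(x_0,t^*)$ with constant $c=w(\beta(t^*))/\beta(t^*)$. If also $\psi(t^*)<1$, Taylor's formula gives

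$$\|x_{n+1}-x^*\|\le\frac{c\,\|x_n-x^*\|^2}{2(1-\psi(t^*))}.$$

If $\psi(s)<1$, then $x-F_0(x)$ has Lipschitz constant less than $1$ on $D\cap\overline U(x_0,s)$, which gives uniqueness there. Suppose instead that $a+\int_0^s\psi<s$. A solution at distance $r\le s$ from $x_0$ satisfies $r\le a+\int_0^r\psi$. Hence $\int_r^s\psi<s-r$, so $\psi(r)<1$, and the first case applies. □

**Remark 6.** (a) Theorem 2 remains true for any non-increasing $\beta\ge0$ that satisfies (8), since nothing else about $\beta$ was used.

(b) Suppose that for some $t>0$,

$$W(\beta(t),t)\le c<\tfrac12,\qquad a\le\frac{1-2c}{1-c}\,t,\qquad\overline U(x_0,t)\subseteq D. \tag{11}$$

By induction, $\delta_{n+1}\le\frac c{1-c}\delta_n$ and $t_n\le t$. So the hypotheses of Theorem 2 hold.

We next eliminate the sequence (6) from the hypotheses. For $h<1$, put

$$H(a)=\big(w(k+a)-w(k)\big)\inf_{0<r\le k/2}\frac{\ln(2+a/r)}{w(k)-w(r)}.$$

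**Theorem 7.** (a) *Assume (4), with $h<1$ and $\dim X\ge2$. If $H(a)<10^{-7}$ and $\overline U(x_0,4a)\subseteq D$, then (2) converges quadratically to the only solution of (1) in $\overline U(x_0,2a)$.*

(b) *Let $h=0$, and let $w\in N$ take the value $1$. If $H(a)\ge10^6$, there is a $w$-regularly smooth $F_0$ on the Euclidean plane with $F_0'(x_0)=I$ and $\|F_0(x_0)\|\le a$, for which $F_0'(x_1)=0$ and $F_0(x_1)\ne0$.*

*Proof.* (a) Choose $r\le k/2$ with $\eta(a)\Lambda\le10^{-7}\theta$, where $\Lambda=\ln(2+a/r)$ and $\theta=w(k)-w(r)\le1$. Take $t=2a$ and $\rho=r/20$. By concavity and $\Lambda\ge\ln2$,

$$\varepsilon(t)\le8\eta(a),\qquad L(t,\rho)\le7\Lambda\varepsilon(t),\qquad\psi_0(\rho)\le w(k)-w(k-\rho)\le\theta/20.$$

Therefore

$$T(t,\rho)\le2\psi_0(\rho)+3L(t,\rho)+8K^2\varepsilon(t)\le\theta/10+1.4\cdot10^5\Lambda\varepsilon(t)\le\theta/4.$$

The number $m=w^{-1}(w(k)-\theta/4)$ is at least $r$, so $\beta(t)\ge m-\rho\ge0.95m>0$. By concavity, $w(\beta(t))\ge0.95w(m)\ge w(k)-0.3$. Hence $W(\beta(t),t)\le\eta(2a)+0.3\le1/3$, and (11) holds with $c=1/3$. Theorem 2 now gives all the assertions.

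(b) We describe a construction that will be used again below. Let $\chi:\mathbb R\to[0,1]$ be monotone, $\lambda$-Lipschitz, and constant near $-\infty$. On the Euclidean plane put

$$f(y)=\phi(\ln|y|)\,y,\qquad\phi(u)=\int_{u-1}^u\chi. \tag{12}$$

Then $|\phi'|\le\lambda$, and $\phi'$ is $\lambda$-Lipschitz. The matrix $f'(y)=\phi I+\phi'\,yy^T/|y|^2$ is symmetric, with eigenvalues $\phi$ and $\phi+\phi'$. It follows that

$$\|f'(y)-\chi(\ln|y|)I\|\le\lambda,\qquad\operatorname{Lip}f'(y)\le3\lambda/|y|. \tag{13}$$

The assumption $H(a)\ge10^6$ means that

$$1-w(r)\le10^{-6}\eta(a)\ln(2+a/r)\qquad(0<r\le k/2). \tag{14}$$

Concavity gives $1-w(k/2)\ge\eta(a)k/(2a)$. So $u=2a/k$ satisfies $u\ln(2+u)\ge10^6$, whence $k\le a/3000$. Put $b=a/3$ and $\lambda=\eta(a)/15000>0$. We claim that

$$w(s)\ge\min\{1,\,1+\lambda\ln(s/b)\}+5\lambda\qquad(s>0). \tag{15}$$

For $s\ge a/1500$, we have $w(s)\ge1+\eta(a/3000)\ge1+5\lambda$. For $s<a/1500$, we have $\ln(b/s)>6$ and

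$$1-w(s)\le0.03\lambda\ln(b/s)\le\lambda(\ln(b/s)-5).$$

Here the first inequality follows from (14) with $r=s/2$ if $s\le k$, and is trivial otherwise. This proves (15).

Use (12) with $\chi(\ln s)=\chi_s:=\min\{1,(1+\lambda\ln(s/b))^+\}$. Then $f(y)=0$ for $|y|\le r_0:=be^{-1/\lambda}$, and $f(y)=y$ for $|y|\ge eb$. Also $\|f'\|\le1+\lambda<w(b)$, so $\alpha$ is defined for $f$.

To check (4), let $|x|\le|y|$, $d=|x-y|$ and $r=\max\{|x|,r_0\}$. If $d\ge r/2$, then (13) and (15) give

$$\|f'(x)\|+\|f'(y)-f'(x)\|\le\chi_{3d}+3\lambda\le w(d)\le w(\alpha(x)+d).$$

If $d<r/2$, then (13), (15) and concavity give

$$\|f'(y)-f'(x)\|\le\frac{6\lambda d}r\le\frac{2d}r\big(w(r/2)-\chi_r-\lambda\big)\le\frac{2d}rW(\alpha(x),r/2)\le W(\alpha(x),d).$$

In both cases $\|f'(y)-f'(x)\|\le W(\alpha(x),d)$, which implies (4).

Take $|\xi|=r_0$, $F_0=f-\xi$ and $x_0=a\xi/r_0$. Then $F_0'(x_0)=I$, $\|F_0(x_0)\|\le a$ and $x_1=\xi$. At this point $F_0'(\xi)=0$ and $F_0(\xi)=-\xi\ne0$. □

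We now compare (6) with the earlier sequences. The center-$w_0$-regular smoothness assumed in [1] gives $q(x)\le\bar\psi(\|x-x_0\|)$, where

$$\bar\psi(t)=w_0((k-t)^++t)-w_0((k-t)^+).$$

The majorizing sequence of [1, Theorem 2], as it results from estimates (27) and (30) there, is

$$\bar t_0=0,\quad\bar\delta_0=a,\quad\bar t_{n+1}=\bar t_n+\bar\delta_n,\quad\bar\delta_{n+1}=\frac{\int_0^{\bar\delta_n}W((k-\bar t_n-s)^+,s)\,ds}{1-\bar\psi(\bar t_{n+1})}. \tag{16}$$

For $w_0=w$ this is the sequence of [5].

**Proposition 8.** *Let $\psi_0(t)=\min\{\bar\psi(t),W((k-t)^+,t)\}$. As long as the denominators in (16) are positive, so are those in (6), and $\delta_n\le\bar\delta_n$, $t_n\le\bar t_n$. If they are all positive, $\bar t_n\to\bar t^*<\infty$ and $\overline U(x_0,\bar t^*)\subseteq D$, then Theorem 2 applies and $t^*-t_n\le\bar t^*-\bar t_n$.*

*Proof.* We have $\beta(t)\ge(k-t)^+$ and $\psi\le\bar\psi$. The last expression in (16) is non-decreasing in $\bar t_n$ and $\bar\delta_n$. The assertions follow by induction and summation. □

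**Remark 9.** (a) Let $h=0$ and $w_0=w$. Then (16) is Newton's sequence for

$$f(t)=\int_0^tw((k-s)^+)\,ds-a,$$

and it is defined for all $n$ exactly when (3) holds. This $f$ is $w$-regularly smooth on $\mathbb R$, and has no zero if $a>a_1(w)$. So (3) is sharp on the line.

(b) We do not compare with [1, Theorem 5], where $k$ is replaced throughout by $w_0^{-1}(1-h)$, because that statement fails as written. Take $h=0$, $w(s)=\min\{2s,1\}$, $w_0(s)=\min\{s,1\}$, $x_0=0$, $f(0)=-1/4$ and $f'(x)=\min\{1,(1-x)^+\}$. Estimate (37) of [1] would give $f(x_1)=0$, whereas $f(x_1)=-1/32$.

As an application, we study the true threshold. Let $a^*(w,h)$ be the supremum of all $a$ with the following property. In every real Banach space $X$ with $\dim X\ge2$, and for every $F_0:X\to X$ that satisfies (4) on $D=X$, $F_0'(x_0)=I$ and $\|F_0(x_0)\|\le a$, Newton's method is well defined and converges to a zero.

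**Theorem 10.** (a) *If $w\in N$ takes the value $1$ and $w(s)/s\to\infty$ as $s\to0$, then $a^*(w,0)>a_1(w)$.*

(b) *For $w(s)=cs^\sigma$ with $c>0$ and $0<\sigma<1$,*

$$\liminf_{\sigma\to0}\frac{a^*(w,0)}{a_1(w)}\ge e.$$

(c) *Let $v\in N$ be unbounded, $0\le h<1/2$, and $w_\lambda=\min\{v,1-h+\lambda\}$. Then*

$$\lim_{\lambda\downarrow0}\lambda\ln a^*(w_\lambda,h)=\max\{\tfrac13,h\}.$$

*Proof.* (a) Fix $r\le k/2$ so small that $\sqrt{w(r)/2}>(K+1)\sqrt{3r/k}$. Then fix $m\in(0,r]$ so small that

$$\sqrt{w(r)/2}>\sqrt{w(2m)+3r/k}+K\sqrt{3r/k}. \tag{17}$$

We claim that $\alpha>m$ on $\overline U(x_0,k)$. Suppose that $\alpha(z)\le m$ at a point $z$ of this ball. For $m\le s\le r$, on $\overline U(z,s)$ we have $\alpha\le2s\le k$, and (7) gives $\Delta\le W(k,3s)\le3s/k$. By Lemmas 5 and 4, $\sqrt{p[z,z+y]}$ is at most the right side of (17) whenever $\|y\|=r$.

On the other hand, $\|z-x_0\|\ge k-m\ge r$. At distance $s$ from $z$ on the segment $[z,x_0]$ we have $\alpha\ge s$. So for $y$ directed towards $x_0$,

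$$p[z,z+y]\ge\frac1r\int_0^rw(s)\,ds\ge\frac{w(r)}2.$$

This contradicts (17) and proves the claim.

By Remark 6(a), we may take $\beta(t)=\max\{k-t,m/2\}$ for $t\le k+m/2$, and $\beta(t)=0$ afterwards. Since $w(s)>s/k$ for $0<s\le r$,

$$W(m/2,k)\le1+m/(2k)-w(m/2)<1.$$

Hence $\psi(k+\zeta)\le1-\zeta$ for some $\zeta>0$ depending only on $w$. Choose $\delta>0$ with $2\delta\le\zeta$ and $2w(\delta)\le\zeta$. If $t_n\le k$ and $\delta_n\le\delta$ for one index $n$, then $\delta_{j+1}\le\delta_j/2$ and $t_j\le k+\zeta$ for all $j\ge n$, so Theorem 2 applies.

For $a=a_1(w)$, the sequence (16) with $w_0=w$ satisfies $\bar t_n<k$ and $\bar\delta_n<\delta$ for some $n$. By continuity, this persists for slightly larger $a$. The comparison in Proposition 8 holds for the present $\beta$ too, and (a) follows.

(b) By rescaling we may assume that $w(s)=s^\sigma$. Then $k=1$ and $a_1(w)=1/(1+\sigma)$. Fix $t\in(1,e)$, and choose $s_0\in(0,1/2)$ with $\theta:=\ln(t+3s_0)<1$. Note that $\varepsilon(t)\le12\sigma$ and $\psi_0(1/2)\le\sigma$.

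Let $0<m\le s_0$, and suppose that $\alpha(z)\le m$ at a point with $r=\|z-x_0\|\le t$. Then $r>1/2$. By (10) with $\rho=1/2$, we have $p[z,z+y]\ge1-C\sigma$ on $A_r$, where $C$ is an absolute constant.

By (7), on $\overline U(z,s)$ we have $\Delta\le e^{\theta\sigma}-1$ if $m\le s\le s_0$, and $\Delta\le12\sigma$ if $s\le r$. Lemma 5 at $z$, with $\rho=m$, yields

$$1-(2m)^\sigma\le(e^{\theta\sigma}-1)\ln(1/m)+C'\sigma, \tag{18}$$

where $C'$ depends only on $s_0$. Now fix $m$ with $(1-\theta)\ln(1/m)>C'+\ln2$. Dividing (18) by $\sigma$, we see that it fails for all small $\sigma$.

For such $\sigma$ we may therefore take $\beta=m$ on $[0,t]$. Since $W(m,t)\to0$ as $\sigma\to0$, Remark 6 gives $\liminf a^*(w,0)\ge t$. Let $t\to e$.

(c) Put $\nu=\max\{1/3,h\}<1/2$.

*Upper bound.* Let $\chi_0$ equal $1$ on $(-\infty,0]$, then decrease with slope $-\lambda$ to the value $2\nu$ and stay there. Let $\chi_1=\chi_2$ equal $\nu$ on $(-\infty,0]$, then increase with slope $\lambda$ to $2\nu$ and stay there. Since $1-2\nu\le\nu$, the corresponding maps (12) satisfy $f_i(y)=2\nu y$ for $|y|\ge b:=e^{1+\nu/\lambda}$.

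Choose $z_0$ with $|z_0|=2b/(1-2\nu)$, and put $z_1=-z_2=(1-2\nu)z_0$. The discs $\overline U(z_i,b)$ are disjoint. Define $F_0(x)=2\nu z_i+f_i(x-z_i)$ on the $i$-th disc, and $F_0(x)=2\nu x$ elsewhere.

By (13), $F_0'$ is $3\lambda$-Lipschitz. For small $\lambda$, the matrix $F_0'(x)$ is symmetric and positive, its norm lies in $[\nu,1]$, and its eigenvalues differ by at most $\lambda$. Hence

$$\|F_0'(x)-F_0'(y)\|\le1+\lambda-\min\{p(x),p(y)\}.$$

Let $m=\min\{\alpha(x),\alpha(y)\}$ and $d=|x-y|$. If $v(m+d)\ge1-h+\lambda$, the last inequality is exactly (4). Otherwise $W(m,d)\ge3\lambda d$ for small $\lambda$, because the slope of $v$ has a positive lower bound on $[0,v^{-1}(2)]$. So (4) holds in both cases.

We have $F_0'(z_0)=I$ and $F_0'(z_1)=F_0'(z_2)=\nu I$. Newton's sequence from $z_0$ is therefore $z_0,z_1,z_2,z_1,z_2,\dots$. Thus $a^*(w_\lambda,h)\le2\nu|z_0|$, which gives the upper bound.

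*Lower bound.* Fix $\tau\in(0,\nu)$ and put $R=e^{\tau/\lambda}$. All error terms below refer to $\lambda\to0$, and are uniform in $X$, $F_0$ and the points involved. By (7), $\Delta\le2\lambda$ everywhere, and $\Delta>\lambda$ is possible only where $q\le\lambda$. Put $P=F_0$ and $Q(x)=x-F_0(x)$. By Lemma 3,

$$Q'(x)=q(x)I+O(\sqrt\lambda). \tag{19}$$

We claim that

$$|q[z,z+y]-q(z)|\le\tau+o(1)\qquad(z\in X,\ \|y\|\le R). \tag{20}$$

A direct use of Lemma 5 would give $2\tau$ here. We remove the factor $2$ by averaging.

By translation, assume $z=0$. By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $u_1,u_2$ with biorthogonal functionals $u_1^*,u_2^*$ of norm one. Let

$$S(y)=\{y+s_1u_1+s_2u_2:\ |s_1|,|s_2|\le l\},\qquad l=\lambda^2\|y\|.$$

A tilde will denote the mean over $S(y)$.

*Step 1.* Let $y\ne0$. By Lemma 4, the means $q[y,y']$, for $y'$ on the boundary of the square $S(y)$, all equal one number $c$ up to $O(\sqrt\lambda)$. Consider the planar $C^1$ map with components

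$$\Phi_i(s_1,s_2)=u_i^*\big(Q(y+s_1u_1+s_2u_2)-Q(y)\big)-cs_i.$$

By (19), $\Phi'=(q-c)I+O(\sqrt\lambda)$ on $[-l,l]^2$, and $\Phi=O(l\sqrt\lambda)$ on the boundary. Green's formula gives

$$\iint\det\Phi'=\oint\Phi_1\,d\Phi_2=O(l^2\sqrt\lambda).$$

Since $\det\Phi'=(q-c)^2+O(\sqrt\lambda)$, the variance of $q$ on $S(y)$ is $O(\sqrt\lambda)$. If $\tilde q(y)\ge\lambda^{1/8}$, Chebyshev's inequality shows that the set $\{q\le\lambda\}$ has relative measure $O(\lambda^{1/4})$ in $S(y)$. Hence

$$\tilde\Delta(y)\le(1+o(1))\lambda\qquad\text{whenever }\tilde q(y)\ge\lambda^{1/8}. \tag{21}$$

*Step 2.* Consider two segments with a common end point, whose lengths differ by a factor of at most $\lambda^{-2}$. Applying Lemma 4 $O(\ln(1/\lambda))$ times shows that their $q$-means differ by $O(\lambda^{1/4})$.

Put $M(r)=q[0,ru_1]$. The square $S(y)$ is a union of parallel segments $[y',y'']$ of length $2l$. Compare each of them with $[y',0]$, and then with $[0,ru_1]$. This gives $\tilde q(y)=M(r)+O(\lambda^{1/4})$ for $\lambda r\le\|y\|\le r$. It follows that for $y\in A_r$,

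$$q[0,y],\quad\tilde q(y),\quad\tilde q[0,y],\quad1-\tilde p[0,y]\qquad\text{all equal }M(r)+O(\lambda^{1/4}). \tag{22}$$

*Step 3.* We have $\tilde P(y)+\tilde Q(y)=y$, and

$$\operatorname{Lip}\tilde P\le(1+2\lambda^2)\tilde p,\qquad\operatorname{Lip}\tilde Q\le(1+2\lambda^2)\tilde q.$$

Suppose that $M\ge2\lambda^{1/8}$ on an interval $[r_1,r_2]\subseteq[\lambda,R]$. Apply both halves of Lemma 5 to $\tilde P,\tilde Q$. By (21) and (22),

$$|M(r_2)-M(r_1)|\le(1+o(1))\lambda\ln(R/\lambda)+o(1)=\tau+o(1).$$

The lower bound on $M$ can be dropped at the cost of adding $2\lambda^{1/8}$. Indeed, $M$ is continuous and non-negative, so we may start at the end point where $M$ is larger and stop if $M$ falls to $2\lambda^{1/8}$. For $r\le\lambda$, (4) gives $|M(r)-q(0)|\le v(\lambda)=o(1)$. Together with (22), this proves (20).

*Step 4.* Let $x\in\overline U(x_0,R)$. Applying (20) at both ends of $[x_0,x]$ gives $q(x)\le2\tau+o(1)$. Also $q(x)\le1-h+2\lambda$, because $p\ge h$. Thus

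$$1-q(x)\ge\max\{1-2\tau,h\}-o(1).$$

By (19) and (20),

$$\|F_0(z+y)-F_0(z)-F_0'(z)y\|\le(\tau+o(1))\|y\|\qquad(\|y\|\le R).$$

Since $\tau<\nu$, we may fix $\vartheta$ with $\tau/\max\{1-2\tau,h\}<\vartheta<1$. For small $\lambda$ and $a\le(1-\vartheta)R$, induction shows that the Newton iterates exist, stay in $\overline U(x_0,R)$, and satisfy $\|x_{n+1}-x_n\|\le\vartheta^na$. They converge to a zero of $F_0$. Hence $\liminf\lambda\ln a^*(w_\lambda,h)\ge\tau$, and we let $\tau\to\nu$. □

Two examples show the range of the gain.

**Example 11.** Let $h=0$ and $w(s)=\min\{s,1+10^{-6}\}$, so that $k=1$. Condition (3) is $a\le1/2$. For any choice of $w_0$, hypothesis (17) of [1] forces $a\le w^{-1}(1)=1$.

Now let $\dim X\ge2$, $\overline U(x_0,4a)\subseteq D$ and $a\le e^{15000}/200$. Take $t=2a$ and $\rho=0.01$. Then $\varepsilon(t)\le2\cdot10^{-6}$, $L(t,\rho)\le0.03$ and $\psi_0(\rho)\le0.01$. Hence

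$$T(t,\rho)\le0.03+(0.2+0.312)^2<0.3,\qquad\beta(t)\ge0.69,\qquad W(\beta(t),t)<\tfrac13.$$

By (11) and Theorem 2, Newton's method converges quadratically for all these values of $a$.

**Example 12.** Let $h=0$ and $w(s)=s$, so that (4) is the Lipschitz condition. It is satisfied by $F_0(z)=z-z^2/2-a$ on $\mathbb C=\mathbb R^2$. Newton's sequence from $z=0$ is real, and $F_0$ has no real zero when $a>1/2$. Thus $a^*(w,0)=a_1(w)=1/2$, and some restriction on $w$ is necessary in Theorem 10(a).
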